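# Discretisation limits of Matérn hypermodels and edge-preserving Bayesian inversion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite difference Matérn priors whose length-scaling is drawn from an arbitrary hyperprior, which may change with the mesh. In dimensions two and three, with the Dirichlet boundary condition, we determine all their discretisation limits. These are exactly the mixtures of Gaussian fields which solve a Matérn equation with an additional noiseless absorption measure. We show that the spatially averaged variance of a limit never exceeds the stationary variance, and that this bound is sharp. Hyperpriors with independent mesh values have only Gaussian limits. We then prove that, whatever the hyperprior, the limit has almost surely no jump point, and the conditional mean estimates stay bounded in $H^1$. In dimension one, we construct a hypermodel whose limit does jump.

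## 1 Introduction

In Bayesian inversion, a continuous-parameter unknown $v$ is estimated from finitely many noisy observations, and the computations are made on a mesh. A prior can be said to model a feature of $v$ only if that feature survives mesh refinement. Edges are the best known test case. Lassas and Siltanen 2004 [14] showed that total variation priors, scaled so that the conditional mean estimates converge, become Gaussian smoothness priors.

Roininen et al. 2016 [17] proposed to obtain both smoothness and edges from the non-stationary Matérn equation (see also [15])
$$(1-\ell(x)^2\Delta)v=\sigma\,\ell(x)^{d/2}w,$$
where $w$ is white noise and the length-scaling $\ell$ has a hyperprior. An edge should appear where $\ell$ is short. They proved convergence of the finite difference model for a log-normal hyperprior and for a bounded transform of a Cauchy walk. They also suggested rougher hyperpriors, such as white noise and Cauchy noise, without identifying their limits.

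Dunlop et al. 2018 [9] iterated the construction. Emzir et al. 2020 [10] proved convergence of Galerkin approximations of the multi-layered model, and reported edge preservation in tomography experiments. Later work includes regression rates (Osborne and Teckentrup 2023 [16]), other inhomogeneous priors (Afkham et al. 2026 [1]) and continuum limits of finite difference priors (Katsevich 2026 [13]). These studies start from a specified model.

We ask the converse question. *If the hyperprior is completely free, and may be retuned on every mesh, which priors can appear in the limit, and can any of them have an edge?* To our knowledge, this has not been considered before.

The equation has smoothness $\nu=2-d/2$, so the relevant dimensions are $d=1,2,3$. For $d=2,3$, we show that the limits are exactly the mixtures of the Gaussian fields
$$(m+\rho-\Delta)v=\sigma\,m^{\nu/2}w. \tag{1}$$
Here $m$ takes the place of $\ell^{-2}$, and $\rho$ is a measure which absorbs the field without producing noise. None of these fields has even one jump point. For $d=1$, jumps can survive.

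Since nothing is assumed about $\ell$, we need an estimate which does not involve it. The factor $\ell^{d/2}$ is chosen so that all constant length-scalings give the same variance on $\mathbb R^d$. We prove that for $d=2,3$ no variable length-scaling can give a larger variance on average.

Our tools come from two sources. The variance estimate adapts to the mesh the commutator method of Harrell and Stubbe [11] and the monotonicity argument of Stubbe [18]; see also [12]. The measure $\rho$ is the 'strange term' of Cioranescu and Murat [4], in the general form of Dal Maso and Mosco [7]. We handle it with the torsion function and corrector methods of Dal Maso and Garroni [5] and Dal Maso and Murat [8]. That theory describes limits of the operator. The additional problem here is to find which noises can accompany them.

Section 2 fixes the model, and Section 3 contains the variance estimate. In Section 4 we determine the limits, and in Section 5 we treat rough hyperpriors. Section 6 answers the question about edges.

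## 2 Matérn hypermodels and linear estimation

Let $D=(0,1)^d$, $h=1/N$ and $D_h=h\mathbb Z^d\cap D$. We identify a mesh function with the function which is constant on each cell $x+[-h/2,h/2)^d$. The $L^2$ inner product and norm are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Matrices act on $L^2(D)$ after averaging over the cells. We write $\delta_i$ for the forward difference quotients, $\nabla_h=(\delta_1,\dots,\delta_d)$, and $\Delta_h$ for the nearest-neighbour Laplacian.

A *hyperprior* is any probability law for $\ell^N:D_h\to(0,\infty)$. No relation between different $N$ is required. Let $w^N(x)\sim\mathcal N(0,h^{-d})$ be independent of each other and of $\ell^N$. The hypermodel of [17] is
$$\big(1-(\ell^N)^2\Delta_h\big)v^N=\sigma(\ell^N)^{d/2}w^N\quad\text{on }D_h. \tag{2}$$
The constant $\sigma$ only multiplies $v^N$, and we take $\sigma=1$. Unless stated otherwise, $d\in\{2,3\}$ and $v^N=0$ outside $D_h$. Convergence in law refers to $H^{-1}(D)$.

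The observation is $y=Av^N+e$, where $A:L^2(D)\to\mathbb R^M$ is bounded and linear, and $e\sim\mathcal N(0,\Sigma)$ is independent noise with $\Sigma>0$. The conditional mean estimate is $v^N_{\rm CM}=\mathbb E[v^N\mid y]$.

### 2.1 Mesh estimates

Put $V=(\ell^N)^{-2}$ and $H=V-\Delta_h$. Then $v^N=Sw^N$ with $S=H^{-1}V^{\nu/2}$, and its covariance given $\ell^N$ is
$$C(V)=SS^*,\qquad \langle C(V)f,f\rangle=\langle V^\nu,(H^{-1}f)^2\rangle .$$
Let $\mathcal E_V(u)=\|\nabla_hu\|^2+\langle V,u^2\rangle$. Since $\nu\le1$, we have $V^\nu\le1+V$. The Poincaré inequality $\|u\|\le\|\nabla_hu\|$ therefore gives
$$\langle V^\nu,u^2\rangle\le\mathcal E_V(u),\qquad 0\le C(V)\le H^{-1}\le I. \tag{3}$$

We use the discrete Rellich theorem: if $u_N=0$ outside $D_h$ and $\|\nabla_hu_N\|$ is bounded, then along a subsequence $u_N\to u\in H^1_0(D)$ strongly in $L^2$, and $\nabla_hu_N\to\nabla u$ weakly.

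Summation by parts gives two identities, which can be checked on each mesh edge separately:
$$\langle Hu,\phi z\rangle-\langle Hz,\phi u\rangle=\langle z\nabla_hu-u\nabla_hz,\nabla_h\phi\rangle, \tag{4}$$
$$\mathcal E_V(\phi z)=\langle Hz,\phi^2z\rangle+\sum_i\big\langle z\,z(\cdot+h\mathbf e_i),(\delta_i\phi)^2\big\rangle. \tag{5}$$
Here $\phi\in C_c^\infty(D)$ is sampled at the mesh points.

### 2.2 Relaxed Matérn fields

Let $\mathcal M_0$ be the set of Borel measures on $D$, with values in $[0,\infty]$, which vanish on sets of zero $H^1$-capacity. Sobolev functions are identified with their quasi-continuous representatives. For $\mu\in\mathcal M_0$, the space $X_\mu=H^1_0(D)\cap L^2(\mu)$ is a Hilbert space with squared norm
$$\mathcal E_\mu(u)=\|\nabla u\|^2+\int u^2d\mu .$$
Define $R_\mu f\in X_\mu$ by $\mathcal E_\mu(R_\mu f,\phi)=\langle f,\phi\rangle$ for all $\phi\in X_\mu$. We quote three facts.

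- **(F1)** If $\omega\in H^1_0(D)$, $\omega\ge0$ and $-\Delta\omega\le1$, then $\omega=R_\mu1$ for some $\mu\in\mathcal M_0$. For every $\mu$, the function $R_\mu1$ is bounded and $|R_\mu f|\le\|f\|_\infty R_\mu1$ quasi-everywhere [5].
- **(F2)** The functions $\phi R_\mu1$, $\phi\in C_c^\infty(D)$, are dense in $X_\mu$ [8, Proposition 4.7].
- **(F3)** For every $\rho\in\mathcal M_0$ there are open sets $U_k\subset D$ whose Dirichlet Green operators $G_k$ satisfy $G_kf\to R_\rho f$ in $L^2(D)$ for all $f\in L^2(D)$ [6, 7].

Let $u=R_\mu f$, $\omega=R_\mu1$ and $\phi\in C^\infty(\overline D)$. Testing with $\phi\omega$, $\phi u$ and $\phi^2\omega$ gives the counterparts of (4) and (5):
$$\int(\omega\nabla u-u\nabla\omega)\cdot\nabla\phi=\int(f\omega-u)\phi, \tag{6}$$
$$\mathcal E_\mu(\phi\omega)=\int\phi^2\omega+\int\omega^2|\nabla\phi|^2. \tag{7}$$

For $d=2$, we call every pair $m,\rho\in\mathcal M_0$ *admissible*, and put $m^\nu=m$. For $d=3$, we also require that $m=m(x)\,dx$ with $m(x)<\infty$, and put $m^\nu=\sqrt{m(x)}\,dx$. Define $C_{m,\rho}$ by
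$$\langle C_{m,\rho}f,f\rangle=\int(R_{m+\rho}f)^2\,dm^\nu ,$$
and let $\mathcal K$ be the set of these operators. As in (3), we have $\int u^2dm^\nu\le\mathcal E_{m+\rho}(u)$ and $0\le C_{m,\rho}\le I$.

We shall see that $C_{m,\rho}$ has finite trace. We call $\mathcal N(0,C_{m,\rho})$ a *relaxed Matérn field*, and this is the meaning of (1). The usual non-stationary field is the case $m=\ell^{-2}$, $\rho=0$.

Covariances always converge in the weak operator topology, which is compact and metrisable on $\{0\le C\le I\}$.

## 3 Variance of the hypermodel

The first lemma holds in every dimension, and does not need the relation $\nu=2-d/2$.

**Lemma 3.1.** *Let $U\subset h\mathbb Z^d$ be finite, and let $T=-\Delta_h$ with zero values outside $U$. Let $V>0$ on $U$, $H=T+V$ and $0<\nu\le1$. Then, for $t\ge0$,*
$$\int_t^\infty s^{\nu+d/2-1}\operatorname{tr}\big(V^\nu e^{-sH}\big)\,ds\le\Gamma(\nu)\,(t+h^2/4)^{d/2}\operatorname{tr}e^{-tT}.$$

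*Proof.* For $a>0$ and $b\ge0$, put $L=aT+bV$ and
$$Y(a,b)=(a+h^2/4)^{d/2}\operatorname{tr}e^{-L}.$$
We first show that $\partial_aY\le0$.

Write $T=\sum_iT_i$, where $\langle T_iu,u\rangle=\|\delta_iu\|^2$, and let $X$ be multiplication by $x_i$. Direct calculation on $U$ gives
$$[L,X]u=-\frac ah\big(u(\cdot+h\mathbf e_i)-u(\cdot-h\mathbf e_i)\big),\qquad [X,[L,X]]=a(2-h^2T_i).$$
In particular, $\|[L,X]u\|^2\le4a^2\langle T_iu,u\rangle$. Let $(\lambda_j,\varphi_j)$ be orthonormal eigenpairs of $L$, and $X_{jk}=\langle X\varphi_j,\varphi_k\rangle$. By convexity of the exponential,
$$\begin{aligned}
a\operatorname{tr}\big((2-h^2T_i)e^{-L}\big)&=\sum_{j,k}(\lambda_k-\lambda_j)(e^{-\lambda_j}-e^{-\lambda_k})X_{jk}^2\\
&\le\sum_{j,k}(\lambda_k-\lambda_j)^2\,\frac{e^{-\lambda_j}+e^{-\lambda_k}}2\,X_{jk}^2\\
&=\sum_je^{-\lambda_j}\|[L,X]\varphi_j\|^2\le4a^2\operatorname{tr}(T_ie^{-L}).
\end{aligned}$$
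Summing over $i$ gives $\frac d2\operatorname{tr}e^{-L}\le(a+h^2/4)\operatorname{tr}(Te^{-L})$, which says that $\partial_aY\le0$.

It follows that, for every $r>0$,
$$-\frac{d}{ds}Y(s,rs)\ge rs^{d/2}\operatorname{tr}\big(Ve^{-sT-rsV}\big).$$
Since $Y$ is positive and decreasing in $b$, integration gives
$$\int_t^\infty s^{d/2}\operatorname{tr}\big(Ve^{-sT-rsV}\big)\,ds\le\frac{Y(t,0)}r. \tag{8}$$
The choice $r=1$ proves the lemma for $\nu=1$.

Now let $\nu<1$. The Feynman–Kac formula gives a finite positive measure $Q_s$ on closed paths in $U$ of duration $s$, such that $\operatorname{tr}e^{-sT-W}=\int e^{-\overline W}dQ_s$ for every function $W$ on $U$. The bar denotes the time average along the path. Differentiating in $W$, we obtain
$$\operatorname{tr}\big(g\,e^{-sT-W}\big)=\int\overline g\,e^{-\overline W}dQ_s$$
for every function $g$ on $U$.

Jensen's inequality gives $\overline{V^\nu}\le(\overline V)^\nu$. Moreover, for $p>0$,
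$$s^{\nu-1}p^\nu e^{-sp}=\frac1{\Gamma(1-\nu)}\int_1^\infty(r-1)^{-\nu}p\,e^{-rsp}\,dr.$$
Taking $p=\overline V$ and integrating over the paths, we find
$$s^{\nu-1}\operatorname{tr}(V^\nu e^{-sH})\le\frac1{\Gamma(1-\nu)}\int_1^\infty(r-1)^{-\nu}\operatorname{tr}\big(Ve^{-sT-rsV}\big)\,dr .$$
Multiply by $s^{d/2}$ and integrate over $s>t$. The claim follows from (8) and $\int_1^\infty(r-1)^{-\nu}r^{-1}dr=\Gamma(\nu)\Gamma(1-\nu)$. ∎

We return to $\nu=2-d/2$. The stationary field on $\mathbb R^d$ has variance
$$c_d=(2\pi)^{-d}\int_{\mathbb R^d}\frac{d\xi}{(1+|\xi|^2)^2}=\frac{\Gamma(\nu)}{(4\pi)^{d/2}},\qquad c_2=\frac1{4\pi},\quad c_3=\frac1{8\pi}.$$
Lemma 3.1 with $t=0$ gives, on any finite set $U$,
$$\operatorname{tr}(V^\nu H^{-2})\le\Gamma(\nu)2^{-d}h^d\,\#U\le\tfrac14h^d\,\#U. \tag{9}$$
Hence $\mathbb E\|v^N\|^2\le1/4$ for every mesh and every hyperprior. In the limit the constant improves.

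**Lemma 3.2.** *If $C(V_N)\to C$ along a sequence $N\to\infty$, then $\operatorname{tr}C\le c_d$.*

*Proof.* Fix $t>0$. By (3) and $(1-e^{-p})^2\le p$,
$$\|S^*(I-e^{-tH/2})f\|^2\le\langle H^{-1}(I-e^{-tH/2})^2f,f\rangle\le\tfrac t2\|f\|^2.$$
By Lemma 3.1, the remaining part of $S^*$ has Hilbert–Schmidt norm satisfying
$$\|S^*e^{-tH/2}\|_{\rm HS}^2=\int_t^\infty(s-t)\operatorname{tr}(V_N^\nu e^{-sH})\,ds\le\Gamma(\nu)(t+h^2/4)^{d/2}\operatorname{tr}e^{-tT}.$$
The one-dimensional eigenvalues of $T$ are $4N^2\sin^2(\pi k/2N)\ge4k^2$, $1\le k<N$. By dominated convergence,
$$\operatorname{tr}e^{-tT}\to\Big(\sum_{k\ge1}e^{-\pi^2k^2t}\Big)^d\le(4\pi t)^{-d/2}.$$
Thus, for orthonormal $f_1,\dots,f_n$,
$$\Big(\sum_{j\le n}\langle Cf_j,f_j\rangle\Big)^{1/2}\le\sqrt{c_d}+\sqrt{nt/2}.$$
Let $t\to0$, and then $n\to\infty$. ∎

## 4 Discretisation limits of the hypermodel

We first consider deterministic length-scalings. The next two lemmas show that their limiting covariances form exactly the set $\mathcal K$.

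**Lemma 4.1.** *Every sequence $V_N>0$, with $N\to\infty$, has a subsequence along which $C(V_N)$ converges to an element of $\mathcal K$.*

*Proof.* We begin with the operator, following the method of [5]. Let $\omega_N=H_N^{-1}1$. The matrix $H_N^{-1}$ has non-negative entries, so $\omega_N\ge0$ and $-\Delta_h\omega_N\le1$. Also $\mathcal E_{V_N}(\omega_N)\le1$. Along a subsequence, $\omega_N\to\omega$ as in the Rellich theorem. By (F1), $\omega=R_\mu1$ for some $\mu\in\mathcal M_0$.

Let $f$ be bounded, $u_N=H_N^{-1}f$ and $u=R_\mu f$. We claim that $u_N\to u$ in $L^2$. The energies of $u_N$ are bounded. Any limit point $\tilde u$ satisfies $|\tilde u|\le\|f\|_\infty\omega$, and by (4) it satisfies (6) for $\phi\in C_c^\infty(D)$. Put $z=\tilde u-u$ and $J=\omega\nabla z-z\nabla\omega\in L^2$. Then
$$\int J\cdot\nabla\phi+\int z\phi=0,\qquad\phi\in H^1_0(D).$$
Choose $\phi=z/(\omega+\varepsilon)$, whose gradient is $(J+\varepsilon\nabla z)/(\omega+\varepsilon)^2$. Since $J\cdot(J+\varepsilon\nabla z)\ge-\varepsilon^2|\nabla z|^2/4$,
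$$\int\frac{z^2}{\omega+\varepsilon}\le\frac14\int\frac{\varepsilon^2|\nabla z|^2}{(\omega+\varepsilon)^2}\longrightarrow\frac14\int_{\{\omega=0\}}|\nabla z|^2\quad\text{as }\varepsilon\to0.$$
The last integral vanishes, because $z=0$ on $\{\omega=0\}$. Hence $z=0$, as claimed.

For $\phi\in C_c^\infty(D)$, Equations (5) and (7) give $\mathcal E_{V_N}(\phi\omega_N)\to\mathcal E_\mu(\phi\omega)$. Consequently,
$$\mathcal E_{V_N}(u_N-\phi\omega_N)=\langle f,u_N-2\phi\omega_N\rangle+\mathcal E_{V_N}(\phi\omega_N)\to\mathcal E_\mu(u-\phi\omega). \tag{10}$$

Next we identify the noise. Along a further subsequence, the measures $V_N\omega_N^2\,dx$ converge vaguely on $D$ to a finite measure $\beta$. By lower semicontinuity of the gradient term,
$$\int\phi^2d\beta\le\mathcal E_\mu(\phi\omega)-\|\nabla(\phi\omega)\|^2=\int\phi^2\omega^2d\mu .$$
Thus $\beta$ is dominated by the finite measure $\omega^2\mu$.

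If $d=2$, write $\beta=\theta\omega^2\mu$. If $d=3$, we may assume that $V_N^{1/2}\omega_N\to g\ge0$ weakly in $L^2$. Then $g^2dx\le\beta$, and we write $g^2dx=\theta\omega^2\mu$. In both cases, we choose $0\le\theta\le1$ with $\theta=0$ on $\{\omega=0\}$, and set
$$m=\theta\mu,\qquad\rho=(1-\theta)\mu .$$
For $d=3$, the measure $m$ has density $(g/\omega)^21_{\{\omega>0\}}$, and $\langle V_N^{1/2},(\phi\omega_N)^2\rangle\to\int\phi^2g\omega$. So in both dimensions the pair is admissible, and
$$\langle V_N^\nu,(\phi\omega_N)^2\rangle\to\int(\phi\omega)^2dm^\nu .$$

Combining this with (3), (10) and the triangle inequality gives
$$\limsup_N\Big|\langle V_N^\nu,u_N^2\rangle^{1/2}-\Big(\int u^2dm^\nu\Big)^{1/2}\Big|\le2\,\mathcal E_\mu(u-\phi\omega)^{1/2}.$$
By (F2), the right side can be made arbitrarily small. Bounded functions are dense in $L^2$, so $C(V_N)\to C_{m,\rho}$. ∎

**Lemma 4.2.** *For every admissible pair there are $V_N>0$, $N=2,3,\dots$, such that $C(V_N)\to C_{m,\rho}$.*

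*Proof.* Let $\mathcal A$ be the set of limits of such full sequences. It is closed, by a diagonal argument.

*Step 1: $m$ is a bounded function and $\rho=0$.* Let $V_N$ be the cell average of $m$, plus $h$. Then $V_N\to m$ boundedly in measure. The Rellich theorem and the weak formulation give $H_N^{-1}f\to R_mf$ in $L^2$. Hence $C(V_N)\to C_{m,0}$.

*Step 2: $m$ is a bounded function and $\rho$ is arbitrary.* For a closed subspace $Z\subset H^1_0(D)$, define $u_Z\in Z$ by $\mathcal E_m(u_Z,\phi)=\langle f,\phi\rangle$ for $\phi\in Z$. Put $\langle C_Zf,f\rangle=\int u_Z^2\,dm^\nu$.

Suppose first that $Z=\{u:u=0\text{ a.e. on }E\}$ for a measurable set $E$, and let $u_k=R_{m+k1_E}f$. The energies are bounded, so every weak limit point lies in $Z$ and solves the equation for $u_Z$. Thus $u_k\to u_Z$ in $L^2$, and
$$k\int_Eu_k^2\le\mathcal E_{m+k1_E}(u_k-u_Z)=\langle f,u_k-u_Z\rangle\to0 .$$
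Since $0\le(m+k1_E)^\nu-m^\nu\le k1_E$ for $k\ge1$, the added noise disappears. Hence $C_{m+k1_E,0}\to C_Z$, and $C_Z\in\mathcal A$.

For an open set $U\subset D$, take $E_j=\{x\in D:\operatorname{dist}(x,\mathbb R^d\setminus U)<1/j\}$. The corresponding spaces increase, and their union is dense in $H^1_0(U)$. Therefore $C_Z\in\mathcal A$ for $Z=H^1_0(U)$.

Finally, take $Z_k=H^1_0(U_k)$ from (F3). The solutions $u_{Z_k}=G_k(f-mu_{Z_k})$ are bounded in $H^1_0(D)$. Any $L^2$ limit point satisfies $u=R_\rho(f-mu)$, that is, $u=R_{m+\rho}f$. Hence $C_{m,\rho}\in\mathcal A$.

*Step 3: general $m$ for $d=3$.* Put $m_k=\min(m,k)$ and $\rho_k=\rho+(m-m_k)$. The sum of the two measures is unchanged, so $C_{m_k,\rho_k}\to C_{m,\rho}$ by monotone convergence.

*Step 4: general $m$ for $d=2$.* Let $\mu=m+\rho$, $\omega=R_\mu1$ and $\theta_k=\min(1,k\omega^2)$. For bounded $f$, the function $R_\mu f$ vanishes quasi-everywhere on $\{\omega=0\}$. By monotone convergence, the covariances of the pairs $(\theta_km,\rho+(1-\theta_k)m)$ tend to $C_{m,\rho}$. Moreover, (7) gives
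$$\int\phi^2\theta_k\,dm\le k\,\mathcal E_\mu(\phi\omega)\le C_k\|\phi\|^2_{H^1(\mathbb R^2)},\qquad\phi\in C_c^\infty(\mathbb R^2).$$
We may therefore assume that $m$ is finite and that the map $H^1(\mathbb R^2)\to L^2(m)$ is bounded.

Let $\eta_\varepsilon\ge0$ be an even mollifier. The function $m_\varepsilon=\eta_\varepsilon*m$ is bounded, so Step 2 applies to it. For $u\in H^1_0(D)$, extended by zero,
$$\int u^2m_\varepsilon\,dx=\int\eta_\varepsilon(\xi)\int u(x+\xi)^2\,dm(x)\,d\xi .$$
For fixed $u$, this tends to $\int u^2dm$, by continuity of translations in $H^1$. If $u_\varepsilon\to\tilde u$ weakly in $H^1_0(D)$, then $\eta_\varepsilon*u_\varepsilon\to\tilde u$ weakly in $H^1(\mathbb R^2)$. Jensen's inequality then gives
$$\liminf\int u_\varepsilon^2m_\varepsilon\ge\liminf\int(\eta_\varepsilon*u_\varepsilon)^2dm\ge\int\tilde u^2dm. \tag{11}$$

Now let $u_\varepsilon=R_{m_\varepsilon+\rho}f$. It is bounded in $H^1_0(D)$ and minimises
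$$\int u^2m_\varepsilon+\big(\mathcal E_\rho(u)-2\langle f,u\rangle\big).$$
Comparison with $R_\mu f$ shows that the upper limit of the minima is at most the minimum of $\mathcal E_\mu-2\langle f,\cdot\rangle$. The first term obeys (11), and the bracket is weakly lower semicontinuous. Hence $u_\varepsilon\to R_\mu f$ weakly, and the two terms converge separately. Convergence of the first term says that $C_{m_\varepsilon,\rho}\to C_{m,\rho}$. ∎

The two lemmas show that $\mathcal K=\mathcal A$. In particular, $\mathcal K$ is compact.

**Theorem 4.3.** *Let $d\in\{2,3\}$. Every relaxed Matérn field satisfies*
$$\mathbb E\int_Dv(x)^2\,dx\le c_d ,$$
*and the constant is sharp. In particular, the bound holds for the continuous-parameter Matérn field with any measurable length-scaling $\ell>0$.*

*Proof.* The bound follows from Lemmas 3.2 and 4.2. For constant $\ell$, the trace is $\ell^d\sum_{k\in\mathbb N^d}(1+\pi^2\ell^2|k|^2)^{-2}$. This Riemann sum tends to $c_d$ as $\ell\to0$. ∎

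**Remark 1.** The threshold for this inequality is the smoothness $\nu=1$. In any dimension, consider $(V-\Delta)^{\alpha/2}v=V^{\nu/2}w$ with $\alpha=\nu+d/2$ and bounded $V>0$. The resolvents in Step 1 converge strongly, and hence so do the operators $V_N^{\nu/2}e^{-sH_N/2}$. For $0<\nu\le1$, apply Fatou's lemma to Lemma 3.1 and let $t\to0$. This gives
$$\mathbb E\|v\|^2\le\frac{\Gamma(\nu)}{\Gamma(\alpha)(4\pi)^{d/2}},$$
which is again the stationary variance.

For $\nu>1$ there is no uniform bound. Take $V=1+\varepsilon^{-1}1_E$, where $E$ consists of periodic stripes of volume fraction $\varepsilon$. As the period tends to zero, $V\to2$ weak-$*$, and the resolvents converge strongly. The limiting variance of $\langle v,f\rangle$ is therefore at least $\varepsilon^{1-\nu}\|(2-\Delta)^{-\alpha/2}f\|^2$.

We can now allow the length-scaling to be random.

**Theorem 4.4.** *Let $d\in\{2,3\}$. For arbitrary hyperpriors, the sequence $v^N$ is tight, and each of its limit laws has the form*
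$$\int_{\mathcal K}\mathcal N(0,C)\,\Lambda(dC) \tag{12}$$
*for a probability measure $\Lambda$ on $\mathcal K$. Conversely, every law (12) is the limit of the full sequence $v^N$ for suitable hyperpriors.*

*Proof.* The set $\mathcal B=\{C\ge0:\operatorname{tr}C\le1/4\}$ is compact. The laws $\mathcal N(0,C)$, $C\in\mathcal B$, are uniformly tight on $H^{-1}(D)$, since $L^2$ embeds compactly in it. Their characteristic functionals depend continuously on $C$. Hence $C\mapsto\mathcal N(0,C)$ is continuous on $\mathcal B$.

By (9), the law $\Lambda_N$ of $C((\ell^N)^{-2})$ is carried by $\mathcal B$. The law of $v^N$ is $\int\mathcal N(0,C)\Lambda_N(dC)$. Every subsequence of $\Lambda_N$ has a weak limit point $\Lambda$. Lemma 4.1 implies that $\sup_V\operatorname{dist}(C(V),\mathcal K)\to0$ as $N\to\infty$, so $\Lambda(\mathcal K)=1$.

Conversely, Lemma 4.2 shows that every finitely supported $\Lambda$ on $\mathcal K$ is the limit of a full sequence $\Lambda_N$. Such measures are dense, and a diagonal argument gives the rest. ∎

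**Remark 2.** Step 2 explains what a very short length-scaling does. The noise which it produces averages out, and the absorption remains. A wall of short length-scaling therefore pins the field to zero on both of its sides.

## 5 Rough hypermodels

The white noise and Cauchy noise hyperpriors of [17] have independent mesh values. We show that no choice of their tails or of the transformation to $\ell$ keeps them non-Gaussian. For deterministic limits of Dirichlet problems with random obstacles, see Balzano 1988 [3].

**Theorem 5.1.** *Let $d\in\{2,3\}$. Suppose that, for each $N$, the values $\ell^N(x)$ are independent. Their laws may depend arbitrarily on $x$ and $N$. Then every limit of $v^N$ is Gaussian.*

*Proof.* Fix $0\le f\le1$. For a mesh function $W\ge0$, put $u=(W-\Delta_h)^{-1}f$ and $\Phi(W)=\langle f,u\rangle$. Let $W^x$ be $W$ with its value at $x$ replaced by zero, and let $u^x$ be the corresponding solution.

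Put $\omega^0=(-\Delta_h)^{-1}1$. Comparison with $x_i(1-x_i)/2$ gives
$$0\le u\le u^x\le\omega^0\le\operatorname{dist}(\cdot,\partial D)\le1 .$$
With $q(x)=h^dW(x)u(x)$, the resolvent identity gives
$$0\le\Phi(W^x)-\Phi(W)=q(x)u^x(x)\le q(x).$$
Summing the equation for $u$ over $D_h$ gives $\sum_xq(x)\le1$.

Let $G$ be the integral kernel of $(-\Delta_h)^{-1}$. Since $u+\sum_xG(\cdot,x)q(x)\le\omega^0$,
$$\max_xq(x)\le\varepsilon_N:=\max_x\frac{\operatorname{dist}(x,\partial D)}{G(x,x)} .$$
Here $G(x,x)=h^{2-d}n(x)/(2d)$, where $n(x)\ge1$ is the expected number of visits to $x$ of a simple random walk started at $x$ and killed on leaving $D_h$. Thus $\varepsilon_N\to0$ for $d=3$. The same holds for $d=2$, because by recurrence $n(x)\to\infty$ uniformly on compact subsets of $D$.

If $W$ has independent values, the Efron–Stein inequality now gives
$$\operatorname{Var}\Phi(W)\le\sum_x\mathbb E\big(\Phi(W^x)-\Phi(W)\big)^2\le\varepsilon_N .$$

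To recover the covariance, put $g=H^{-1/2}f$ and $\Theta=H^{-1/2}V^\nu H^{-1/2}$. By (3), $\|g\|\le1$ and $0\le\Theta\le I$. We have $\Phi(V+tV^\nu)=\langle g,(I+t\Theta)^{-1}g\rangle$ and $\langle C(V)f,f\rangle=\langle g,\Theta g\rangle$. Hence, for $t>0$,
$$\Big|\langle C(V)f,f\rangle-\frac{\Phi(V)-\Phi(V+tV^\nu)}t\Big|\le t .$$
Both $V$ and $V+tV^\nu$ have independent values. The standard deviation of $\langle C(V)f,f\rangle$ is therefore at most $t+2\sqrt{\varepsilon_N}/t$, which tends to zero for $t=\varepsilon_N^{1/4}$. By polarisation and separability, every limit point of $\Lambda_N$ is a point mass. ∎

## 6 Edges

### 6.1 Realisations in two and three dimensions

We use the notion of an approximate jump from [2, Definition 3.67]. A point $x\in D$ is a *jump point* of $v$ if, for some $a\ne b$ and some unit vector $n$,
$$\lim_{r\to0}\int_{|\xi|<1}\big|v(x+r\xi)-b-(a-b)1_{\{\xi\cdot n>0\}}\big|\,d\xi=0 .$$
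For a ball $B=B(c,r)$, write $[v]_B(\xi)=v(c+r\xi)$. The balls $B_1$ and $B_{1/2}$ are centred at the origin. We need a Caccioppoli estimate whose constant does not depend on the length-scaling.

**Lemma 6.1.** *Let $\overline B\subset D$. Suppose that $z^N\Delta_hz^N\ge0$ at the mesh points of $B$, and that $z^N\to z$ weakly in $L^2(B)$. Then*
$$\|\nabla[z]_B\|_{L^2(B_{1/2})}\le C_0\|[z]_B\|_{L^1(B_1)},$$
*where $C_0$ depends only on $d$.*

*Proof.* Let $\phi\in C_c^\infty(B)$. In (5) with $V=0$, the first term on the right is non-positive and the second is bounded. By the Rellich theorem, $z^N\to z$ strongly in $L^2_{\rm loc}(B)$. Passing to the limit in (5) gives $\|\nabla(\phi z)\|\le\|z\nabla\phi\|$.

Rescale to $B=B_1$, and take $\phi=\chi^3$, where $\chi\ge0$ is a cut-off equal to one on $B_{1/2}$. The Hölder and Sobolev inequalities give
$$\|\nabla(\chi^3z)\|^2\le C\int\chi^4z^2\le C\|\chi^3z\|_{L^4}^{4/3}\|z\|_{L^1}^{2/3}\le C'\|\nabla(\chi^3z)\|^{4/3}\|z\|_{L^1}^{2/3},$$
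and the claim follows. ∎

The next theorem is local, so it also covers the periodic boundary condition used in [17].

**Theorem 6.2.** *Let $d\in\{2,3\}$, and let $v^N$ satisfy (2) with arbitrary hyperpriors and arbitrary boundary values. Suppose that $\|v^N\|$ is bounded in probability, which is automatic for the Dirichlet condition. If $v^N\to v$ in law along a subsequence, then almost surely $v$ has no jump point in $D$.*

*Proof.* We show that a jump would force an unlikely event at every small scale, and then use a union bound over its location.

*Step 1: local fields.* Consider balls $B$ with rational centre and radius, and with $\overline B\subset D$. Let $v_B^N$ solve (2) at the mesh points of $B$, with the same $\ell^N$ and $w^N$, and with zero values elsewhere. Given $\ell^N$, the fields belonging to disjoint balls are independent.

In terms of standard normal variables, (2) depends only on $\ell^N/h$. Thus $[v^N_B]_B$ is a field of the same kind on $B_1$, with mesh size $h'=h/r$. For large $N$, (9) gives
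$$\mathbb E\big[\|[v^N_B]_B\|^2\mid\ell^N\big]\le2. \tag{13}$$

The inequalities (3) also hold on $B_1$ for large $N$. Let $F\in C_c^\infty(B_{1/2};\mathbb R^d)$, and let $u=H^{-1}\operatorname{div}F$ for the rescaled local operator. The divergence theorem on each cell gives
$$\mathcal E_V(u)=\langle u,\operatorname{div}F\rangle\le(\|F\|+O(h'))\,\|\nabla_{h'}u\|,$$
where the error term depends only on $F$. By (3),
$$\mathbb E\big[\langle[v^N_B]_B,\operatorname{div}F\rangle^2\mid\ell^N\big]\le(\|F\|+O(h'))^2. \tag{14}$$

The countable family consisting of $v^N$, all $v^N_B$, and their $L^2$ norms is tight. We pass to a subsequence and a Skorokhod representation. Then almost surely $v^N\to v$ and $v^N_B\to v_B$ weakly in $L^2$, for all $B$.

In the original model, $z^N=v^N-v^N_B$ solves $(V-\Delta_h)z^N=0$ in $B$. Hence $z^N\Delta_hz^N\ge0$ there, and this property persists in the representation. So Lemma 6.1 applies to $v-v_B$.

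*Step 2: bad balls are rare.* It suffices to exclude, for each integer $K\ge1$, jumps with $|a|,|b|\le K$ and $|a-b|\ge1/K$. Choose $M_0$ large, and then $\varepsilon$ small, so that
$$p:=\frac2{M_0^2}+32K^2\varepsilon^2<16^{-d},\qquad\varepsilon C_0(6K+3M_0)\le\frac1{4K}.$$
Let $F$ belong to a fixed countable $C^1$-dense subset of $C_c^\infty(B_{1/2};\mathbb R^d)$, with $\|F\|\le\varepsilon$. Call $B$ *bad* if
$$\|[v_B]_B\|_{L^2(B_1)}>M_0\quad\text{or}\quad|\langle[v_B]_B,\operatorname{div}F\rangle|>\frac1{4K}.$$

By (13), (14) and Chebyshev's inequality, the corresponding event for $v^N_B$ has conditional probability at most $p$ when $N$ is large. The condition is open in $H^{-1}$, since the $L^2$ norm is lower semicontinuous there. By conditional independence and the portmanteau theorem, any $j$ fixed disjoint balls are all bad with probability at most $p^j$.

Fix a rational unit vector $\tau$ and an integer $q\ge1$. For $x'\in q^{-1}16^{-j}\mathbb Z^d\cap D$, the balls
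$$B(x'+2\cdot4^{-k}\tau,\,4^{-k}),\qquad j<k\le2j, \tag{15}$$
are disjoint. Let $\Omega_j$ be the event that, for some such $x'$, they all have closure in $D$ and are all bad. Then $\mathbb P(\Omega_j)\le q^d(16^dp)^j$. By the Borel–Cantelli lemma, almost surely only finitely many $\Omega_j$ occur, simultaneously for all the countably many choices of $(F,\tau,q)$.

*Step 3: a jump produces bad balls.* Suppose that $B$ is not bad and $\|[v]_B\|_{L^1(B_1)}\le6K$. Since $|B_1|<5$, we have $\|[v-v_B]_B\|_{L^1(B_1)}\le6K+3M_0$. Lemma 6.1 gives
$$|\langle[v]_B,\operatorname{div}F\rangle|\le\frac1{4K}+\varepsilon C_0(6K+3M_0)\le\frac1{2K}. \tag{16}$$

Let $x$ be a jump point with $a,b$ as in Step 2, and put $s_t(\xi)=1_{\{\xi\cdot n>t\}}$. Since $s_0\notin H^1(B_{1/2})$, our countable family contains an $F$ with $\|F\|\le\varepsilon$ and $\langle s_0,\operatorname{div}F\rangle>1$. Choose $0<\delta<1$ such that $\langle s_t,\operatorname{div}F\rangle\ge1$ for $|t|\le\delta$. Choose $\tau$ with $|\tau\cdot n|\le\delta/4$, and $q\ge2/\delta$.

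For each large $j$, let $x'$ be a grid point nearest to $x$, so that $|x'-x|\le\delta16^{-j}/2$. The $k$th ball $B$ in (15) lies in $B(x,4^{1-k})$. Its centre is within $\delta4^{-k}$ of the plane through $x$ with normal $n$. Hence, for some $|t|\le\delta$,
$$\|[v]_B-b-(a-b)s_t\|_{L^1(B_1)}=o(1)$$
as $j\to\infty$, uniformly in $k$.

For large $j$, it follows that $\|[v]_B\|_{L^1(B_1)}\le6K$ and $|\langle[v]_B,\operatorname{div}F\rangle|\ge1/K-o(1)$. By (16), all these balls are bad. Thus $\Omega_j$ occurs for every large $j$, which Step 2 excludes outside a null set. ∎

### 6.2 Posterior distributions and conditional means

We return to the Dirichlet condition.

**Theorem 6.3.** *Let $d\in\{2,3\}$. For every mesh, every hyperprior and every $y$,*
$$\|\nabla_hv^N_{\rm CM}\|\le\tfrac12\,|\Sigma^{-1/2}y|. \tag{17}$$
*If $v^N\to v$ in law along a subsequence, then the posteriors converge weakly to the posterior of $v$, whose realisations have almost surely no jump point. Moreover, $v^N_{\rm CM}\to\mathbb E[v\mid y]$ in $L^2(D)$, and this limit belongs to $H^1_0(D)$.*

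*Proof.* Condition on $\ell^N$, and put $\tilde A=\Sigma^{-1/2}AS$. The conditional mean of $w^N$ is
$$\zeta=\tilde A^*(\tilde A\tilde A^*+I)^{-1}\Sigma^{-1/2}y .$$
Since $s/(1+s^2)\le1/2$, we have $\|\zeta\|\le\frac12|\Sigma^{-1/2}y|$. By (3),
$$\mathcal E_V(S\zeta)=\langle V^{\nu/2}\zeta,S\zeta\rangle\le\|\zeta\|\,\mathcal E_V(S\zeta)^{1/2}.$$
Thus $\|\nabla_hS\zeta\|\le\|\zeta\|$. Averaging over the posterior of $\ell^N$ gives (17).

For $f\in L^2(D)$, we have $\mathbb E\langle v^N,f\rangle^2\le\|f\|^2$, and the same holds for $v$. Approximating $f$ and the rows of $A$ by smooth functions, we see that $(v^N,Av^N,\langle v^N,f\rangle)$ converges jointly in law.

The likelihood is a positive, bounded and continuous function of $Av^N$. Bayes' formula therefore gives weak convergence of the posteriors. By uniform integrability, the conditional means converge weakly in $L^2$. By (17) and the Rellich theorem, they converge strongly, to an element of $H^1_0(D)$.

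Finally, the limiting posterior is absolutely continuous with respect to the law of $v$, so Theorem 6.2 applies to it. ∎

**Remark 3.** The proof of (17) works for any observation matrix, including the point evaluations used in interpolation. The bound grows as the noise decreases. Accurate data can therefore give steep reconstructions, such as those in [17], but refining the mesh with fixed data cannot turn them into edges.

### 6.3 A one-dimensional example

For $d=1$ we have $\nu=3/2$, and (3) fails. Two mesh points are then enough to make an edge.

**Theorem 6.4.** *Let $d=1$, $a>0$ and $x_N=h\lfloor N/2\rfloor$. Put $\ell^N=h/a$ at $x_N$ and $x_N+h$, and $\ell^N=1$ elsewhere. Then $v^N$ converges in law to a Gaussian field which is continuous on each side of $1/2$. Its one-sided limits $\beta_\pm$ at $1/2$ satisfy*
$$\operatorname{Var}(\beta_+-\beta_-)=\frac{2a^3}{(a^2+2)^2},\qquad\operatorname{Var}(\beta_++\beta_-)=\frac2a .$$
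*In particular, the limit jumps almost surely. For $Av=\int v(x)\operatorname{sign}(x-\frac12)\,dx$, its conditional mean jumps whenever $y\ne0$.*

*Proof.* Put $\beta_-^N=v^N(x_N)$ and $\beta^N_+=v^N(x_N+h)$. On $[0,x_N]$, we have $v^N=v^N_-+\beta_-^N\psi^N_-$. Here $v^N_-$ is the field with $\ell=1$ and zero values at both ends, and
$$\psi^N_-(x)=\frac{\sinh\gamma x}{\sinh\gamma x_N},\qquad\cosh\gamma h=1+\frac{h^2}2 .$$
We have $\gamma\to1$ and $\psi^N_-(x_N-h)=1+O(h)$. The Green kernel of this interval is at most $h$ at $x_N-h$, so $\operatorname{Var}v^N_-(x_N-h)\le h^2$.

The equation at $x_N$ reads
$$(a^2+2)\beta^N_--\beta^N_+-v^N(x_N-h)=a^{3/2}\xi_-,$$
with $\xi_-$ standard normal. The right half of the interval is treated in the same way. Letting $N\to\infty$, we obtain the invertible system
$$(a^2+1)\beta_\pm-\beta_\mp=a^{3/2}\xi_\pm ,$$
with independent $\xi_\pm$. Adding and subtracting the two equations gives the stated variances.

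The constant-coefficient fields $v^N_\pm$ converge to continuous fields which vanish at $1/2$ and are independent of $\xi_\pm$. This gives the limit $v$. By symmetry,
$$\operatorname{Cov}(\beta_+-\beta_-,Av)=\operatorname{Var}(\beta_+-\beta_-)\int_0^{1/2}\frac{\sinh x}{\sinh(1/2)}\,dx>0 .$$
The jump of the conditional mean equals this covariance multiplied by $y/\operatorname{Var}(Av+e)$. ∎

## 7 Conclusion and discussion

A hyperprior on the length-scaling can keep an edge in the discretisation limit in dimension one, and cannot do so in dimensions two and three. In the latter dimensions, the possible limits are exactly the mixtures of relaxed Matérn fields, and their averaged variance is at most the stationary one. Since the hyperprior was arbitrary, adding layers above $\ell^N$ does not change these conclusions.

The results concern a scalar length-scaling and a fixed amplitude $\sigma$, so hyperpriors on the anisotropy or on $\sigma$ are not covered. The classification and the variance bound use the Dirichlet condition. On the torus, the constant mode alone has variance $\ell^d$ for constant $\ell$, although the absence of jumps still holds as stated in Theorem 6.2. We have not classified the one-dimensional limits, and we make no claim about rates as the measurement noise tends to zero.
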